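\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cU{\mathcal{U}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\TV{\mathrm{TV}}

\title{Oracle Stopping and Free Holdout Data for Sequential Regression Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study forward stepwise regression, least angle regression, and the lasso path in a Gaussian model with an arbitrary design and an arbitrary mean. We prove that the outcome of polyhedral selection depends only weakly on the noise level: multiplying the variance by $1+\delta$ moves the distribution of the first $k$ steps by $O(\delta\sqrt{k}\log p)$ in total variation, whatever the sample size. This has two consequences. First, there is a polynomial-time stopping rule for the ordinary, unrandomized path that competes with the best step in hindsight. Its squared error is within a factor $1+o(1)$ of that of every step $k$, up to a remainder of roughly $\sigma^2\sqrt{k}\log p$. Earlier general guarantees pay $\sigma^2k\log(ep/k)$. Second, one can set aside an independent Gaussian holdout, giving exact conditional confidence intervals of length $O(\sigma k^{1/4}\sqrt{\log p})$, while leaving the distribution of the selected path almost unchanged. We show that, in the worst case, no construction yields a holdout of better order.
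\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that we observe
\begin{equation}
\label{eq:mod}
y \sim N(\theta,\sigma^2 I), \qquad \theta \in \R^n,
\end{equation}
with $\sigma$ known, and that $X \in \R^{n\times p}$ is a fixed matrix of predictors. Forward stepwise regression (FS), least angle regression (LAR), and the lasso each turn $y$ into a path of fitted vectors $\hat\theta_0,\hat\theta_1,\ldots,\hat\theta_K$. \citet{TTLT} showed that the choices made along such a path amount to polyhedral constraints on $y$. From this they derived the truncated Gaussian (TG) tests and intervals, which are exact even when $\theta$ is not linear in $X$. We keep this level of generality: {\it we assume neither linearity nor sparsity of $\theta$, and we do not restrict the correlations among the predictors.}

Two difficulties remain in this setting. The first, which \citet{TTLT} singled out as unresolved, is where to stop. There is no true model to recover, but every realized path has a best step, the one minimizing $\|\hat\theta_k-\theta\|_2$. \citet{Breiman96} called this choice the {\it crystal ball}, and argued that it is hard to imitate when the procedure is unstable, as FS is. Penalized criteria imitate it up to an additive term $\sigma^2 k\log(ep/k)$ in squared error. This is the price of searching over all subsets of size $k$, and it can be much larger than the error of the best step itself.

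The second difficulty is that TG intervals typically have infinite expected length \citep{KL}. The standard repair is to add noise to $y$ before selecting, which reserves some information for inference. The objection to this repair is that it may degrade the selection.

We address both difficulties through one inequality, which limits how much the outcome of polyhedral selection can reveal about $\sigma$. Table \ref{tab:rates} lists what it delivers. In particular, we construct a polynomial-time stopping rule $\hat{k}$ for FS, LAR, or the lasso such that, for every fixed $c>0$,
\begin{equation}
\label{eq:headline}
\|\hat\theta_{\hat{k}}-\theta\|_2^2 \leq (1+o(1)) \min_{0\leq k\leq K}
\Big\{ \|\hat\theta_k-\theta\|_2^2 + \sigma^2\big(\sqrt{k+1}\,\log p\big)^{1+c} \Big\}
\end{equation}
with probability tending to one as $p\to\infty$, uniformly in $n$, $X$, and $\theta$. All fits here are computed from the full data, with no added noise. For large $k$ the remainder is far below $\sigma^2k$, the variance of least squares on $k$ variables fixed in advance.

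\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Earlier guarantee & This paper \\
\hline
Added variance that barely alters the law of the path & $1/\sqrt{n}$ & $1/(\sqrt{k}\log p)$ \\
Remainder, in squared error, of a stopping rule & $k\log(ep/k)$ & $\sqrt{k}\log p$ \\
Length of an interval for a selected unit contrast & $\sqrt{k\log(ep/k)}$ & $k^{1/4}\sqrt{\log p}$ \\
\hline
\end{tabular}
\caption{\it Worst-case orders of magnitude for $k\leq p$ steps, with $\sigma=1$. Our entry in the second row omits powers of $\log k$ and $\log\log p$. In the third row, the earlier guarantee is simultaneous inference. Ours is exact conditional inference, for a selection whose law is within a small fixed total variation distance of the original.}
\label{tab:rates}
\end{table}

\subsection{Related work}

For a fixed family of linear smoothers, Mallows' $C_p$ is asymptotically as good as the crystal ball under suitable conditions \citep{Li}. \citet{BZ} prove oracle inequalities for tuning Lipschitz estimators by Stein's unbiased risk estimate. Neither theory covers FS, whose fits are discontinuous in $y$. The results of \citet{BM}, \citet{BGH}, and \citet{Bellec} do apply to data-driven lists of subsets. They make no use of how the list was produced, and they incur the remainder $k\log(ep/k)$. Stopping rules aimed at error rates of tests are studied by \citet{GSell} and \citet{FTTT}.

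Rerunning a procedure on perturbed responses goes back to the little bootstrap of \citet{Breiman92}. The use of added noise to create a holdout is developed by \citet{TT}, \citet{Tian}, \citet{OLT}, \citet{RY}, and \citet{Leiner}; see \citet{NPW} for a review. These methods describe the procedure at a raised noise level. Passing back to the original level by comparing the two laws of $y$ costs a factor $\sqrt{n}$, the same factor that governs sample amplification \citep{Axelrod}. Our contribution is to replace the dimension by the complexity of the selection. The alternatives without randomization are conditioning \citep{Lee,TTLT} and simultaneous inference \citep{Berk}, whose worst-case width is discussed by \citet{BBN}.

Several ingredients of our proofs are borrowed. Lemma \ref{lem:var} is a reverse form, for polyhedra, of the inequality behind the B-theorem of \citet{CFM}. Its proof uses a mixed subdivision of a Minkowski sum \citep{HS}. It is close in spirit to Nazarov's bound on the Gaussian perimeter of a polytope \citep[see][]{KOS} and to the inequality of \citet{OS} for decision trees. Section \ref{sec:stop} uses the projection method of \citet{MS}, the device of halting an online learner at a random time \citep{HW}, and comparisons in the manner of \citet{Lepski}.

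\subsection{Notation and outline}

We write $P_V$ for the orthogonal projection onto a subspace $V$, $\gamma$ for the standard Gaussian measure, and $\TV(U,U')$ for the total variation distance between the laws of $U$ and $U'$. The letter $C$ denotes a universal constant that may change from line to line, and $\asymp$ denotes equality up to universal constant factors.

Section \ref{sec:summary} explains how the results fit together. Section \ref{sec:poly} states the general inequality, and Section \ref{sec:greedy} verifies its hypotheses for FS, LAR, and the lasso. Section \ref{sec:holdout} treats confidence intervals, and Section \ref{sec:stop} constructs the stopping rule. Section \ref{sec:discussion} discusses limitations. The longer proofs are in the appendix.

\section{Summary of results}
\label{sec:summary}

Let $T_k(y)$ record the first $k$ steps of the path: the variables in order, their signs, and their fitted coefficients. Let $\omega\sim N(0,\sigma^2I)$ be independent of $y$. For $k\leq p$, our basic result (Theorem \ref{thm:info}) gives
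\begin{equation}
\label{eq:summary}
\TV\big(T_k(y+\sqrt{\delta}\,\omega),\,T_k(y)\big) \leq C\delta\sqrt{k}\log(2p).
\end{equation}
This is a statement about distributions only. The added noise may well change the realized path, but the new path is, to a good approximation, another draw from the same law.

Adding variance $\delta\sigma^2$ frees an independent copy of the data with variance $(1+1/\delta)\sigma^2$. By \eqref{eq:summary}, a holdout with variance of order $\sigma^2\sqrt{k}\log p$ is therefore essentially free (Theorem \ref{thm:holdout}). This order cannot be improved by any method (Theorem \ref{thm:lower}).

The holdout can assess a perturbed path, but not the path that was actually observed. To reach the latter, we form a short chain of increasingly noisy copies of $y$ and traverse it backward, using holdouts to correct a running estimate of $\theta$. A large correction brings the estimate substantially closer to $\theta$, so at most links of the chain none is needed. By Theorem \ref{thm:info}, the observed data can pose as a randomly chosen link. This yields accurate estimates of the contrasts selected by $y$ itself (Theorem \ref{thm:rerun}), and from these we obtain the stopping rule (Theorem \ref{thm:stop}).

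\section{Polyhedral selection and the noise level}
\label{sec:poly}

The score for $\log\sigma$ in \eqref{eq:mod} is $\|x\|_2^2-n$, where $x=(y-\theta)/\sigma$, and it has variance $2n$. Our key lemma says that conditioning on a polyhedron with few facets removes little of this variance.

\begin{lemma}[\textbf{Radial variance on a polyhedron}]
\label{lem:var}
Let $\cP\subseteq\R^n$ be defined by at most $m\geq1$ linear inequalities, with $\gamma(\cP)>0$. Let $x$ be standard Gaussian conditional on $\cP$, and put $D=\E\|x\|_2^2-n$. Then
\begin{equation*}
\Var\big(\|x\|_2^2\big) \geq 2n - 20\log(2m)\Big(4\log\frac{3}{\gamma(\cP)}-D\Big).
\end{equation*}
\end{lemma}

The proof is in Appendix \ref{app:var}. It matters that the leading term is exactly $2n$ and that $D$ enters linearly, because we will average the bound over all possible selection events.

We call a statistic $T$ {\it polyhedral with parameters $(M,m,d)$} if the following holds. Up to null sets, $\R^n$ is partitioned into at most $M$ polyhedra $\cP_j$, each defined by at most $m\geq1$ inequalities. Each $\cP_j$ has an associated subspace $V_j$ of dimension at most $d$, and
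\begin{equation*}
T(y) = (j,\,P_{V_j}y) \quad\text{for } y\in\cP_j.
\end{equation*}
We write $V(y)=V_j$ for $y\in\cP_j$, and define the {\it complexity} of $T$ as
\begin{equation}
\label{eq:kappa}
\kappa = \log(2m)\,\big(d+\log(3M)\big).
\end{equation}

\begin{theorem}[\textbf{Insensitivity to the noise level}]
\label{thm:info}
Let $T$ be polyhedral with complexity $\kappa$. For every $\theta$ and $\sigma$, the Fisher information in $T(y)$ about $\log\sigma$ satisfies
\begin{equation}
\label{eq:fisher}
\Var\Big(\E\big[\|y-\theta\|_2^2/\sigma^2 \,\big|\, T(y)\big]\Big) \leq 160\,\kappa.
\end{equation}
Consequently, if $\delta\geq0$ and $y'\sim N(\theta,(1+\delta)\sigma^2I)$, then
\begin{equation}
\label{eq:tv}
\TV\big(T(y'),\,T(y)\big) \leq \delta\sqrt{10\kappa}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:info}.

\begin{remark}
The geometry is essential, and a small number of outcomes would not suffice. The single bit $1\{\|y\|_2^2\leq n\}$ carries information of order $n$ at $\theta=0$, $\sigma=1$. On the other hand, the theorem asks nothing of the angles between facets or of their distances from $\theta$.
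\end{remark}

\section{Greedy representations for FS, LAR, lasso}
\label{sec:greedy}

We say that a procedure is {\it greedy with $b\geq2$ branches} if it has the following form. At step $k$, the earlier choices $i_1,\ldots,i_{k-1}$ determine a list of at most $b$ affine functions of $y$. The choice $i_k$ is the index of the largest, with ties going to the first. The choices determine nested subspaces $V_k$ with $\dim V_k\leq k$, and the fit $\hat\theta_k\in V_k$ is a measurable function of
\begin{equation*}
T_k(y) = (i_1,\ldots,i_k,\,P_{V_k}y).
\end{equation*}
We set $\hat\theta_0=0$. A procedure that terminates early repeats its last fit.

There are at most $b^k$ histories of length $k$. Up to a null set, each history that occurs is described by at most $bk$ inequalities. Hence $T_k$ is polyhedral with parameters $(b^k,bk,k)$, and its complexity satisfies
\begin{equation}
\label{eq:kappak}
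\kappa \leq 5k\log(b)\log(2bk).
\end{equation}
For LAR and the lasso we assume, as usual, that the columns of $X$ are in general position, so that the paths are uniquely defined.

\begin{lemma}[\textbf{Sequential regression procedures are greedy}]
\label{lem:greedy}
FS, LAR, and the lasso path are greedy with $b=2p+1$ branches. For the latter two, $\hat\theta_k$ may be the fit at the $k$th knot or the least squares fit on the active set.
\end{lemma}

\begin{proof}
Let $V_k$ be the span of all variables that have been active in the first $k$ steps. Let $A$ and $s_A$ be the active set and signs before step $k$, and let $P_A^\perp$ project orthogonally to the columns of $X_A$. FS maximizes $\pm X_j^TP_A^\perp y/\|P_A^\perp X_j\|_2$ over the sign and over $j$ with $P_A^\perp X_j\neq0$, which has the required form.

LAR and the lasso follow $\hat\beta_A(\lambda)=(X_A^TX_A)^{-1}(X_A^Ty-\lambda s_A)$ as $\lambda$ decreases, until one of the quantities
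\begin{equation*}
\lambda, \qquad
\lambda\pm X_j^T\big(y-X_A\hat\beta_A(\lambda)\big) \;\;(j\notin A), \qquad
s_j\hat\beta_j(\lambda) \;\;(j\in A,\text{ lasso only})
\end{equation*}
is about to become negative. Each is nonnegative at the current knot and has the form $a\lambda-c^Ty$, where $a,c$ depend only on $A,s_A$. Only those with $a>0$ can become negative. The next knot is therefore the maximum of $c^Ty/a$ over a list that is fixed by the history. The maximizing $c$ lies in $V_k$, so the knot and both kinds of fit are functions of $T_k(y)$.
\end{proof}

\begin{remark}
The polyhedra of \citet{TTLT} for LAR and the lasso also record which variables were eligible at each step. We avoid recording this, since it could inflate the number of cells. Our definition also covers orthogonal matching pursuit and componentwise $L_2$ boosting, with $b=2p$.
\end{remark}

\section{Exact inference from a free holdout}
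\label{sec:holdout}

\subsection{Conditional intervals and independent p-values}

The splitting below is the one used by \citet{Tian} and \citet{RY}. What is new is the guarantee on the selection.

\begin{theorem}[\textbf{Free holdout}]
\label{thm:holdout}
Let $T$ be polyhedral with complexity $\kappa$, and let $0<\epsilon<1$. Draw $\omega\sim N(0,\sigma^2I)$ independently of $y$, and set
\begin{equation*}
\delta=\epsilon/\sqrt{10\kappa}, \qquad
y^+=y+\sqrt{\delta}\,\omega, \qquad
h=y-\omega/\sqrt{\delta}.
\end{equation*}
For every $\theta$, we have $\TV(T(y^+),T(y))\leq\epsilon$. Moreover, $h$ is independent of $T(y^+)$ and has law $N(\theta,\tau^2I)$, where $\tau^2=\sigma^2(1+\sqrt{10\kappa}/\epsilon)$.
\end{theorem}

\begin{proof}
The first claim is \eqref{eq:tv}. The second holds because $y^+$ and $h$ are jointly Gaussian and uncorrelated.
\end{proof}

Thus the probability of any event concerning the selection, such as finding a given variable or attaining a given error, changes by at most $\epsilon$. For any nonzero contrast $v$ chosen from $T(y^+)$, the interval
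\begin{equation*}
v^Th \pm z_{1-\alpha/2}\,\tau\|v\|_2
\end{equation*}
covers $v^T\theta$ with probability exactly $1-\alpha$, conditional on $T(y^+)$. Here $z_{1-\alpha/2}$ is the standard normal quantile. For $k\leq p$ steps of FS, LAR, or the lasso, \eqref{eq:kappak} gives $\tau\leq C\sigma k^{1/4}\sqrt{\log(2p)/\epsilon}$.

For FS and LAR, the contrast that tests an entering variable is proportional to its residual on the earlier ones. These contrasts are mutually orthogonal. The p-values computed from $h$ are therefore independent given the selection, as the ForwardStop rule of \citet{GSell} requires.

\subsection{Optimality}

One might hope for a better holdout from something cleverer than additive noise. In the worst case there is none, even if we allow a total variation error of $1/2$.

\begin{theorem}[\textbf{Optimality of the holdout}]
\label{thm:lower}
There are universal constants $c,k_0>0$ with the following property. Let $k\geq k_0$, $n=p\geq k^2$, and $X=I$, and let $J(y)$ be the ordered, signed list of the first $k$ variables chosen by FS. Suppose that a list $J'$ and a vector $h$ are computed from $y$ and auxiliary randomness. Suppose also that, for every $\theta$,
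\begin{equation*}
\TV\big(J',J(y)\big)\leq 1/2, \qquad h\sim N(\theta,\tau^2I), \qquad
\text{$h$ is independent of $J'$}.
\end{equation*}
Then $\tau^2\geq c\,\sigma^2\sqrt{k}\log p$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Applied to additive noise, the theorem shows that the order $\sqrt{k}\log p$ in \eqref{eq:summary} is sharp, including the logarithm.

\section{Stopping on the observed path}
\label{sec:stop}

\subsection{Estimating the contrasts selected by $y$}

Let $T$ be polyhedral with parameters $(M,m,d)$ and complexity $\kappa$. Suppose that a procedure reports a nonempty list $\cA(y)$ of at most $q$ fits and a list $\cC(y)$ of at most $q$ unit contrasts. We require all of these to lie in $V(y)$ and to be measurable functions of $T(y)$. The error of the best fit is
\begin{equation*}
\Delta^*(y)=\min_{a\in\cA(y)}\|a-\theta\|_2.
\end{equation*}
Fix $0<\alpha,\eta\leq1$, and choose units so that $\sigma=1$. Define
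\begin{gather*}
\Lambda=\log\frac{eq(1+\kappa)}{\alpha\eta}, \qquad
r=\Big\lceil\frac{51\Lambda}{\alpha\eta^2}\Big\rceil, \qquad
\kappa'=r\kappa\log_2(2r), \qquad
\delta=\frac{\alpha}{3r\sqrt{10\kappa'}}, \\
R_1^2=8\big(rd+r\log M+\log(6r/\alpha)\big), \qquad
R_2^2=\frac{8}{\delta}\log\frac{24rq}{\alpha}.
\end{gather*}
The {\it rerun estimate} $\tilde\theta$ is computed as follows.

\begin{enumerate}
\item Draw $i$ uniformly from $\{1,\ldots,r\}$ and set $y^{(i)}=y$. For $t=i+1,\ldots,r$, draw independent $\omega_t\sim N(0,I)$ and put
\begin{equation}
\label{eq:chain}
y^{(t)}=y^{(t-1)}+\sqrt{\delta}\,\omega_t, \qquad
h^{(t)}=y^{(t-1)}-\frac{1+(t-1)\delta}{\sqrt{\delta}}\,\omega_t.
\end{equation}
\item Set $\mu'_{r+1}=0$. For $t=r,r-1,\ldots,i$:
\begin{enumerate}
\item Run the procedure on $y^{(t)}$, and let $W_t=V(y^{(t)})+\cdots+V(y^{(r)})$. Let $\mu_t$ be the Euclidean projection of $\mu'_{t+1}$ onto
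\begin{equation}
\label{eq:ball}
\big\{\mu:\|P_{W_t}(\mu-y^{(t)})\|_2\leq R_1\big\}.
\end{equation}
If $t=i$, stop and return $\tilde\theta=\mu_i$.
\item Let $\cU_t$ consist of $\cC(y^{(t)})$ and the unit vectors $(a-\mu_t)/\|a-\mu_t\|_2$, for $a\in\cA(y^{(t)})$ with $a\neq\mu_t$. Let $\mu'_t$ be the Euclidean projection of $\mu_t$ onto
\begin{equation}
\label{eq:slabs}
\big\{\mu:|u^T(\mu-h^{(t)})|\leq R_2 \text{ for all } u\in\cU_t\big\}.
\end{equation}
\end{enumerate}
\end{enumerate}

The sets \eqref{eq:ball} and \eqref{eq:slabs} are closed and convex, and they contain $y^{(t)}$ and $h^{(t)}$ respectively, so the projections are well defined. The cost is at most $r$ runs of the procedure and $r$ convex quadratic programs.

\begin{theorem}[\textbf{Accuracy along the selected contrasts}]
\label{thm:rerun}
For every $\theta$, with probability at least $1-\alpha$,
\begin{equation}
\label{eq:rerun}
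|v^T(\tilde\theta-\theta)| \leq \eta\,\Delta^*(y)+\rho
\quad\text{for all } v\in\cC(y),
\end{equation}
where $\rho=4\sigma R_2\leq C\sigma\,\alpha^{-5/4}\eta^{-3/2}\kappa^{1/4}\Lambda^{3/2}$.
\end{theorem}

The proof is in Appendix \ref{app:rerun}. Note that the algorithm does not need to know $\Delta^*(y)$.

\subsection{The stopping rule}

Now take a greedy procedure with $b$ branches and $K$ steps. For $j=0,1,\ldots,\lceil\log_2K\rceil$, put
\begin{equation*}
k_j=\min\{2^j,K\}, \qquad
\alpha_j=\frac{\alpha}{(j+1)(j+2)}, \qquad
\eta_j=\frac{\eta}{8(j+1)(j+2)}.
\end{equation*}
Apply Theorem \ref{thm:rerun} to $T_{k_j}$, with $\alpha_j,\eta_j$ in place of $\alpha,\eta$. The fits are $\hat\theta_0,\ldots,\hat\theta_{k_j}$, the contrasts are their normalized nonzero differences, and $q=(k_j+1)^2$. Call the resulting estimate $\tilde\theta_j$ and its remainder $\rho_j$.

The rule maintains an incumbent fit $a$, initially $\hat\theta_0$. At each level $j$ in turn, let $a'$ be the fit among $\hat\theta_0,\ldots,\hat\theta_{k_j}$ that is closest to $\tilde\theta_j$. Replace $a$ by $a'$ if
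\begin{equation}
\label{eq:switch}
\|a-\tilde\theta_j\|_2^2-\|a'-\tilde\theta_j\|_2^2 > 2\rho_j\|a-a'\|_2.
\end{equation}
Let $\hat{k}$ be the step of the final incumbent. The auxiliary randomness affects only this choice of step.

\begin{theorem}[\textbf{Oracle stopping}]
\label{thm:stop}
For every greedy procedure with $b$ branches, every $\theta\in\R^n$, and all $0<\alpha,\eta\leq1$, with probability at least $1-\alpha$,
\begin{equation*}
\|\hat\theta_{\hat{k}}-\theta\|_2 \leq
\min_{0\leq k\leq K}\Big\{(1+\eta)\|\hat\theta_k-\theta\|_2+\sigma\psi_k\Big\},
\end{equation*}
where $\psi_0=\psi_1$ and, for $k\geq1$,
\begin{equation*}
\psi_k = C\,\alpha^{-5/4}\eta^{-3/2}\,k^{1/4}\sqrt{\log(bk)}\;\Lambda_k^7,
\qquad
\Lambda_k=\log\frac{ek\log(eb)}{\alpha\eta}.
\end{equation*}
\end{theorem}

The proof is in Appendix \ref{app:stop}. For fixed $\alpha$ and $\eta$, the total number of reruns is polynomial in $\log K$ and $\log\log b$.

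\begin{corollary}[\textbf{Matching the crystal ball}]
\label{cor:crystal}
For FS, LAR, or the lasso, let $p\to\infty$ and take $\alpha=\eta=1/\log\log p$. Then \eqref{eq:headline} holds. Further, let $k^*$ be a best step, and put $L^*=\|\hat\theta_{k^*}-\theta\|_2^2/\sigma^2$. If, for some fixed $c'>0$,
\begin{equation*}
\P\Big(L^*\geq\max\big\{c'k^*,\,(\log p)^{2+c'}\big\}\Big)\to1,
\end{equation*}
then $\|\hat\theta_{\hat{k}}-\theta\|_2\big/\min_k\|\hat\theta_k-\theta\|_2\to1$ in probability.
\end{corollary}

\begin{proof}
Square the bound in Theorem \ref{thm:stop}, using $(u+v)^2\leq(1+\eta)u^2+(1+1/\eta)v^2$. For large $p$, we have $(1+1/\eta)\psi_k^2\leq(\sqrt{k+1}\log p)^{1+c}$ for all $k$, which gives \eqref{eq:headline}. On the displayed event, $\sqrt{k^*+1}\log p=O\big((L^*)^{1/2+1/(2+c')}\big)$. The exponent is less than one, so the remainder at $k^*$ is $o(\sigma^2L^*)$ when $c$ is small enough.
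\end{proof}

\section{Discussion}
\label{sec:discussion}

The polyhedral description of FS, LAR, and the lasso was introduced in order to condition on the selection. We have shown that it also limits how sensitive the selection can be to the noise level. As a result, these procedures can spare a holdout at almost no cost, and the instability of their paths does not prevent us from stopping nearly as well as the crystal ball.

Our results have limitations. They assume Gaussian errors with known variance. The constants have not been optimized, and the tuning in Section \ref{sec:stop} is meant for the proof and is too conservative for moderate $k$. The intervals of Section \ref{sec:holdout} concern a path with nearly the original law, which need not be the path computed from $y$. Finally, although the holdout variance has the optimal order, we do not know whether the remainder in Theorem \ref{thm:stop}, or its polynomial dependence on $1/\alpha$, can be improved.

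\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:var}}
\label{app:var}

Put $\ell=\log(2m)$ and $t=1/(8\ell)<1$. The variance of $\|x\|_2^2$ is determined by how $\gamma(\cP)$ changes under dilation. We will carry out the dilation with a vector field that is much shorter than $x$, and whose derivative has low rank.

\medskip\noindent{\it Step 1: the vector field.}
For $x\in\cP$, let $w(x)$ be the point of smallest norm in the closed convex set
\begin{equation}
\label{eq:feasible}
\big\{w\in\cP:(x-tw)/(1-t)\in\cP\big\},
\end{equation}
and define $z(x)\in\cP$ by $x=(1-t)z(x)+tw(x)$. The set \eqref{eq:feasible} contains $x$, so
\begin{equation}
\label{eq:short}
\|w(x)\|_2^2\leq x^Tw(x).
\end{equation}
For each choice of tight constraints, the optimality conditions describe a polyhedron of pairs $(x,w)$ on the graph of $w(\cdot)$. Hence $\cP$ is covered by finitely many polyhedral pieces on each of which $w$ is affine. Since $\cP$ is convex, $w$ is Lipschitz.

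Let $F=F(x)$ and $G=G(x)$ be the faces of $\cP$ that contain $z(x)$ and $w(x)$ in their relative interiors. Let $L_F$ and $L_G$ be the linear subspaces parallel to them, and put $\nu(x)=n-\dim F(x)$. On the interior of a full-dimensional piece, $F$ and $G$ are constant, because a nonnegative affine function that vanishes at an interior point vanishes identically. There,
\begin{equation}
\label{eq:split}
I=(1-t)\nabla z+t\nabla w,
\end{equation}
and the ranges of $\nabla z$ and $\nabla w$ lie in $L_F$ and $L_G$ respectively.

Small moves of $w$ along $L_F\cap L_G$ stay in \eqref{eq:feasible}, so $w(x)\perp L_F\cap L_G$. The range of $\nabla w$ therefore lies in $L_G\cap(L_F\cap L_G)^\perp$, which meets $L_F$ only at zero. By \eqref{eq:split}, this subspace is a complement of $L_F$, and $t\nabla w$ is the (oblique) projection onto it along $L_F$. Thus, almost everywhere,
\begin{equation}
\label{eq:det}
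\det\big(I+s\nabla w(x)\big)=(1+s/t)^{\nu(x)}.
\end{equation}

\medskip\noindent{\it Step 2: dilation.}
Let $g(s)=\log\gamma((1+s)\cP)$. Up to an additive constant,
\begin{equation*}
g(s)=n\log(1+s)+\log\int_\cP e^{-(1+s)^2\|x\|_2^2/2}\,dx,
\end{equation*}
so that
\begin{equation}
\label{eq:derivs}
g'(0)=-D, \qquad g''(0)=\Var\big(\|x\|_2^2\big)-2n-D.
\end{equation}
For small $s$ {\it of either sign}, the map $x\mapsto x+sw(x)=(1-t)z(x)+(t+s)w(x)$ is injective, and by convexity it sends $\cP$ into $(1+s)\cP$. Put $B=\E[x^Tw(x)]$. A change of variables, \eqref{eq:det}, and Jensen's inequality give
\begin{equation*}
g(s)-g(0)\geq -sB-\frac{s^2}{2}\E\|w\|_2^2+\E\nu\cdot\log(1+s/t).
\end{equation*}
Both sides are smooth and vanish at $s=0$. Their first derivatives must agree there, and their second derivatives are ordered. Hence
\begin{equation}
\label{eq:first}
\E\nu=t(B-D), \qquad g''(0)\geq-\E\|w\|_2^2-\E\nu/t^2.
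\end{equation}
In particular $B-D\geq0$. Combining \eqref{eq:short}, \eqref{eq:derivs}, and \eqref{eq:first},
\begin{equation}
\label{eq:deficit}
2n-\Var\big(\|x\|_2^2\big)\leq(1+1/t)(B-D)\leq10\ell\,(B-D).
\end{equation}

\medskip\noindent{\it Step 3: bounding $B$.}
Fix a face $F$ of codimension $j$. For $x\in\R^n$, let $w_F(x)$ be the point of smallest norm in
\begin{equation}
\label{eq:relaxed}
\big\{w\in\cP:(x-tw)/(1-t)\in\mathrm{aff}(F)\big\},
\end{equation}
or zero if this set is empty. It depends on $x$ only through $P_{L_F^\perp}x$. If $x\in\cP$ and $F(x)=F$, then $w(x)=w_F(x)$. Indeed, $z(x)$ is in the relative interior of $F$, so the points of \eqref{eq:relaxed} near $w(x)$ lie in \eqref{eq:feasible}. Thus $w(x)$ is a local minimizer of the norm on \eqref{eq:relaxed}, and hence the global one.

Let $u_F(x)$ be the unit vector along $P_{L_F}w_F(x)$, or zero if that projection vanishes, and put
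\begin{equation*}
Q_F(x)=\|P_{L_F^\perp}x\|_2^2+\big(u_F(x)^Tx\big)^2.
\end{equation*}
By the Cauchy--Schwarz inequality, $x^Tw_F\leq Q_F^{1/2}\|w_F\|_2$. Together with \eqref{eq:short}, this gives $x^Tw(x)\leq Q_{F(x)}(x)$ on $\cP$.

Under the unconditioned measure $\gamma$, and given $P_{L_F^\perp}x$, the variable $u_F^Tx$ is standard normal or zero. Therefore $\int e^{Q_F/4}\,d\gamma\leq2^{(j+1)/2}$. There are at most $m^j/j!$ faces of codimension $j$, so
\begin{equation*}
\gamma(\cP)\,\E\exp\big(x^Tw(x)/4-\ell\nu(x)\big)
\leq\sum_{j\geq0}\frac{m^j}{j!}\,(2m)^{-j}\,2^{(j+1)/2}
=\sqrt{2}\,e^{1/\sqrt2}<3.
\end{equation*}
Jensen's inequality now gives $B\leq4\ell\,\E\nu+4\log(3/\gamma(\cP))$. By \eqref{eq:first} and the choice of $t$, we have $4\ell\,\E\nu=(B-D)/2$. Rearranging,
\begin{equation*}
B-D\leq8\log\big(3/\gamma(\cP)\big)-2D.
\end{equation*}
Substituting this into \eqref{eq:deficit} proves the lemma. \qed

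\subsection{Proof of Theorem \ref{thm:info}}
\label{app:info}

Translation and scaling preserve the parameters $(M,m,d)$, so we may regard $T$ as a polyhedral statistic of $x=(y-\theta)/\sigma$. Write $V=V(x)$. Given $T=(j,u)$, the vector $P_{V^\perp}x$ is standard Gaussian on $V_j^\perp$, conditional on the polyhedron $\{z\in V_j^\perp:u+z\in\cP_j\}$. Let $\pi_T$ be the Gaussian measure of this polyhedron, and put
\begin{equation*}
D_T=\E\big[\|P_{V^\perp}x\|_2^2\,\big|\,T\big]-(n-\dim V).
\end{equation*}
Since $T$ determines $P_Vx$, Lemma \ref{lem:var} (which is trivial in dimension zero) yields
\begin{equation}
\label{eq:slice}
\Var\big(\|x\|_2^2\,\big|\,T\big)\geq2(n-d)-20\ell\big(4\log(3/\pi_T)-D_T\big),
\qquad \ell=\log(2m).
\end{equation}

The density of $T$ at $(j,u)$, relative to the standard Gaussian measure on $V_j$, is $\pi_{(j,u)}$. Hence $\E[1/\pi_T]\leq M$, and so $\E\log(3/\pi_T)\leq\log(3M)$. Next, summing over the cells gives
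\begin{equation*}
\E\big[2^{-(\dim V)/2}\exp(\|P_Vx\|_2^2/4)\big]\leq M.
\end{equation*}
By Jensen's inequality,
\begin{equation*}
-\E D_T=\E\big[\|P_Vx\|_2^2-\dim V\big]\leq4\log M+(2\log2-1)d.
\end{equation*}
We average \eqref{eq:slice} and use the law of total variance, with $\Var(\|x\|_2^2)=2n$, to get
\begin{equation*}
\Var\big(\E[\|x\|_2^2\,|\,T]\big)\leq2d+20\ell\big(8\log(3M)+d\big)\leq160\kappa.
\end{equation*}
This is \eqref{eq:fisher}. For any event $E$ determined by $T(y)$, it follows that
\begin{equation*}
\Big|\frac{d}{d\log\sigma}\P_\sigma(E)\Big|
=\Big|\Cov\big(1_E,\,\E[\|x\|_2^2\,|\,T]\big)\Big|
\leq\frac12\sqrt{160\kappa}.
\end{equation*}
Integrating over an interval of length $\frac12\log(1+\delta)\leq\delta/2$ proves \eqref{eq:tv}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Take $\sigma=1$ and put $l=\lfloor k/2\rfloor$. We show that a holdout that is too accurate would let us beat a Bayes rule. Below, $c_1,c_2$ are positive universal constants, and $o(1)$ refers to $k\to\infty$, uniformly in $p\geq k^2$.

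\medskip\noindent{\it The prior.}
For $a\geq1$, let the $\theta_j$ be independent, equal to $0$ with probability $1-\pi$ and to each of $\pm a$ with probability $\pi/2$. We choose $\pi/(1-\pi)=e^{a^2/2}/\cosh(2a^2)$, so that $\pi\leq1/2$. Put $z_j=a|y_j|-2a^2$. The posterior odds that $\theta_j\neq0$ are $H(z_j)$, where
\begin{equation*}
H(z)=\frac{\cosh(2a^2+z)}{\cosh(2a^2)}\in\big[e^{-|z|},e^{|z|}\big].
\end{equation*}
With $\phi$ the standard normal density, $z_j$ has density
\begin{equation*}
f(z)=\frac{2(1-\pi)\phi(2a)}{a}\,e^{-2z-z^2/(2a^2)}\big(1+H(z)\big), \qquad z\geq-2a^2.
\end{equation*}
Thus $\P(z_j>0)\asymp e^{-2a^2}/a$, and $f(z)\asymp\P(z_j>0)$ for $|z|\leq1$. For large $k$, continuity lets us choose $a\geq1$ with $p\,\P(z_j>0)=l$. Since $p\geq k^2$, we have $a^2\asymp\log p$.

\medskip\noindent{\it The Bayes rule.}
For a set $S$ of coordinates, let $N(S)=\#\{j\in S:\theta_j\neq0\}$. Let $S_0$ consist of the first $l$ variables of $J(y)$, which are those with the largest $z_j$. The sets $S_0$ and $S_+=\{j:z_j>0\}$ are nested, so $|N(S_0)-N(S_+)|\leq\big||S_+|-l\big|$. Both $|S_+|$ and $N(S_+)$ are binomial with variance at most $l$. With $\bar{N}=\E N(S_+)$, Chebyshev's inequality gives
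\begin{equation}
\label{eq:conc}
\P\big(|N(S_0)-\bar{N}|>10\sqrt{k}\big)\leq1/25.
\end{equation}
Given $y$, the events $\{\theta_j\neq0\}$ are independent, with probabilities increasing in $z_j$. So $N(S_0)$ stochastically dominates $N(S)$ for every set $S$ of size $l$ computed from $y$ and auxiliary randomness. For all such $S$,
\begin{equation}
\label{eq:bayes}
\P\big(N(S)>\bar{N}+10\sqrt{k}\big)\leq1/25.
\end{equation}

\medskip\noindent{\it Improving on it.}
Suppose that $a^2/\tau^2\geq A/\sqrt{k}$, where $A$ is a large constant. After adding noise to $h$, we may assume that $\xi=a/\tau$ equals $\sqrt{A}\,k^{-1/4}$. Put $g=\lceil c_0\xi k\rceil$, where $c_0$ is a small constant. Given a list $J$ with signs $s_j$, define $S(J,h)$ as follows. Keep the first $l-g$ variables. Then, for $i=1,\ldots,g$, compare the variables in positions $l-g+i$ and $l+i$, and keep the one with the larger $s_jh_j$.

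First consider an experiment in which $J=J(y)$ and $h\sim N(\theta,\tau^2I)$ is independent of $y$ given $\theta$. Take $u=Cc_0\xi$, with $C$ large enough that each of $(-u,0]$ and $(0,u]$ contains at least $2g$ of the $z_j$ on average. Since $g/\sqrt{k}\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$, all $2g$ compared variables have $|z_j|\leq u$.

Condition on such a $y$. For each compared variable, $s_j\theta_j=-a$ has probability at most $e^{2-4a^2}\leq C(\log p)/p=o(u)$. The values $0$ and $a$ each have probability $1/2+O(u)$. If these two probabilities were exactly $1/2$, the variable kept from a pair would be nonnull with probability
\begin{equation*}
\tfrac14+\tfrac12\Phi\big(\xi/\sqrt2\big)\geq\tfrac12+c_1\xi,
\end{equation*}
where $\Phi$ is the standard normal distribution function. The member of the pair that lies in $S_0$ would be nonnull with probability $1/2$.

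Hence $N(S(J,h))-N(S_0)$ is a sum of $g$ independent terms in $[-1,1]$, each with mean at least $c_1\xi-Cu$. This is at least $c_1\xi/2$ when $c_0$ is small. The sum has mean at least $c_2A\sqrt{k}$ and variance at most $g=o(k)$. For $A=25/c_2$, it exceeds $20\sqrt{k}$ with probability $1-o(1)$. By \eqref{eq:conc}, for large $k$,
\begin{equation*}
\P\big(N(S(J,h))>\bar{N}+10\sqrt{k}\big)\geq0.9.
\end{equation*}
Passing to the pair $(J',h)$ of the theorem changes the law of $(\theta,J,h)$ by at most $1/2$ in total variation, so this probability remains at least $0.4$. That contradicts \eqref{eq:bayes}. Therefore $\tau^2>a^2\sqrt{k}/A$, as claimed. \qed

\subsection{Proof of Theorem \ref{thm:rerun}}
\label{app:rerun}

Take $\sigma=1$, and note that $r\delta\leq1$. By backward induction on $t$, we have $\cU_t\subseteq W_t$ and $\mu_t,\mu_t'\in W_t$. Indeed, the sets \eqref{eq:ball} and \eqref{eq:slabs} are then invariant under translations orthogonal to $W_t$, so projecting onto them maps $W_t$ into itself.

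\medskip\noindent{\it Step 1: an ideal chain.}
Let $y^{(0)}\sim N(\theta,I)$, apply \eqref{eq:chain} for $t=1,\ldots,r$, and carry out steps (a) and (b) for all $t=r,\ldots,1$. Put $s_t=1+t\delta\leq2$. Then $y^{(t)}\sim N(\theta,s_tI)$ and $h^{(t)}\sim N(\theta,s_{t-1}s_t\delta^{-1}I)$. Moreover $\Cov(h^{(t)},y^{(t)})=0$, so $h^{(t)}$ is independent of $(y^{(t)},\omega_{t+1},\ldots,\omega_r)$, and hence of $\cU_t$.

There are at most $2rq$ pairs $(t,u)$ with $u\in\cU_t$. For each, $|u^T(h^{(t)}-\theta)|>R_2$ has probability at most $2e^{-\delta R_2^2/8}=\alpha/(12rq)$. Next, each $W_t$ is one of at most $M^r$ fixed subspaces of dimension at most $rd$. For a fixed such subspace $W$,
\begin{equation*}
\P\big(\|P_W(y^{(t)}-\theta)\|_2>R_1\big)\leq2^{rd/2}e^{-R_1^2/8}\leq\frac{\alpha}{6rM^r}.
\end{equation*}
So, with probability at least $1-\alpha/3$, the mean $\theta$ belongs to all the sets \eqref{eq:ball} and \eqref{eq:slabs}. We work on this event in the next step. On it, no projection increases the distance to $\theta$.

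\medskip\noindent{\it Step 2: few links fail.}
Write $\Delta_t^*=\Delta^*(y^{(t)})$, and say that link $t$ {\it fails} if $|v^T(\mu_t-\theta)|>\eta\Delta_t^*+4R_2$ for some $v\in\cC(y^{(t)})$. At a failing link, put
\begin{equation*}
D_t=\|\mu_t-\theta\|_2, \qquad G_t=\max_{u\in\cU_t}|u^T(\mu_t-\theta)|.
\end{equation*}
Both $\mu_t$ and $\theta$ lie in \eqref{eq:ball}, so $\|P_{W_t}(\mu_t-\theta)\|_2\leq2R_1$. Failure then forces $\Delta_t^*\leq2R_1/\eta$. The best fit lies in $W_t$, so $\|P_{W_t^\perp}\theta\|_2\leq\Delta_t^*$. Therefore
\begin{equation}
\label{eq:range}
16R_2^2\leq D_t^2\leq4R_1^2+(\Delta_t^*)^2\leq8R_1^2/\eta^2.
\end{equation}

The line through $\mu_t$ and the best fit passes within $\Delta_t^*$ of $\theta$, and its direction belongs to $\cU_t$. Hence $D_t^2\leq G_t^2+(\Delta_t^*)^2$, which also holds trivially if the best fit equals $\mu_t$. Since $G_t\geq\eta\Delta_t^*$, we obtain $D_t^2\leq2G_t^2/\eta^2$.

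Both $\mu_t'$ and $\theta$ lie in \eqref{eq:slabs}, so $\|\mu_t'-\mu_t\|_2\geq G_t-2R_2\geq G_t/2$. The Pythagorean inequality for projections onto convex sets gives
\begin{equation*}
\|\mu_t'-\theta\|_2^2\leq D_t^2-G_t^2/4\leq(1-\eta^2/8)D_t^2.
\end{equation*}
Thus every failure shrinks the squared distance to $\theta$ by a fixed factor, and failures occur only in the range \eqref{eq:range}. We have
\begin{equation*}
R_1^2/R_2^2\leq\delta(rd+r\log M+1)\leq d+\log(3M)\leq2\kappa.
\end{equation*}
If there is any failure, the number of failures is therefore at most
\begin{equation*}
1+8\eta^{-2}\log(\kappa/\eta^2)\leq17\Lambda/\eta^2\leq\alpha r/3.
\end{equation*}
Together with Step 1, this shows that
\begin{equation}
\label{eq:average}
\frac1r\sum_{i=1}^r\P(\text{link $i$ of the ideal chain fails})\leq\frac{2\alpha}{3}.
\end{equation}

\medskip\noindent{\it Step 3: the observed data as a link.}
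Fix $i$. If the algorithm were given an input $y\sim N(\theta,s_iI)$, then $(y,\tilde\theta)$ would have the law of $(y^{(i)},\mu_i)$ in the ideal chain. In that case \eqref{eq:rerun} would be violated with exactly the probability that link $i$ fails.

Now fix $\omega_{i+1},\ldots,\omega_r$ as well. Each $y^{(t)}$ is then a fixed translate of $y$. Let $T'(y)$ record the cells of $y^{(i)},\ldots,y^{(r)}$, together with $P_{W_i}y$. This statistic is polyhedral with parameters $(M^r,rm,rd)$, so its complexity is at most $\kappa'$. It determines every $T(y^{(t)})$, $P_{W_t}y^{(t)}$, and $P_{W_t}h^{(t)}$ that the algorithm uses. It therefore determines $\tilde\theta$, and also whether \eqref{eq:rerun} holds.

By Theorem \ref{thm:info}, changing the variance of the input from $s_i$ to $1$ changes the probability of a violation by at most $i\delta\sqrt{10\kappa'}\leq\alpha/3$. Averaging over the $\omega_t$ and over $i$, and using \eqref{eq:average}, we find that \eqref{eq:rerun} is violated with probability at most $\alpha$.

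Finally, $r\leq C\Lambda/(\alpha\eta^2)$ and $\log(2r)\leq C\Lambda$, so
\begin{equation*}
R_2^2=\frac{24r\sqrt{10\kappa'}}{\alpha}\log\frac{24rq}{\alpha}
\leq C\alpha^{-1}r^{3/2}\kappa^{1/2}\Lambda^{3/2}
\leq C\alpha^{-5/2}\eta^{-3}\kappa^{1/2}\Lambda^3.
\end{equation*}
This gives the stated bound on $\rho$. \qed

\subsection{Proof of Theorem \ref{thm:stop}}
\label{app:stop}

Since $\sum_j\alpha_j\leq\alpha$, with probability at least $1-\alpha$ the conclusion \eqref{eq:rerun} holds at every level. We work on this event. Write
\begin{equation*}
\Delta(a)=\|a-\theta\|_2, \qquad
\Delta_j^*=\min_{k\leq k_j}\Delta(\hat\theta_k), \qquad
E_j=\eta_j\Delta_j^*+\rho_j.
\end{equation*}
For any two fits $f,f'$ among $\hat\theta_0,\ldots,\hat\theta_{k_j}$,
\begin{equation*}
\Delta(f)^2-\Delta(f')^2=\|f-\tilde\theta_j\|_2^2-\|f'-\tilde\theta_j\|_2^2+2(f-f')^T(\tilde\theta_j-\theta).
\end{equation*}
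The last term is at most $2E_j\|f-f'\|_2$, and $\|f-f'\|_2\leq\Delta(f)+\Delta(f')$. So, for any $s\geq-E_j$,
\begin{equation}
\label{eq:compare}
\|f-\tilde\theta_j\|_2^2-\|f'-\tilde\theta_j\|_2^2\leq2s\|f-f'\|_2
\;\;\Longrightarrow\;\;
\Delta(f)\leq\Delta(f')+2(s+E_j).
\end{equation}

We apply \eqref{eq:compare} three times at level $j$, with incumbent $a$ and challenger $a'$. Comparing $a'$ with the best fit, with $s=0$, gives $\Delta(a')\leq\Delta_j^*+2E_j$. If \eqref{eq:switch} does not hold, then $s=\rho_j$ gives $\Delta(a)\leq\Delta(a')+2\rho_j+2E_j$. If it does hold, then $s=-\rho_j$ gives $\Delta(a')\leq\Delta(a)+2\eta_j\Delta_j^*\leq(1+2\eta_j)\Delta(a)$. In either case, the incumbent $a_j$ after level $j$ satisfies
\begin{equation*}
\Delta(a_j)\leq(1+4\eta_j)\Delta_j^*+6\rho_j, \qquad
\Delta(a_j)\leq(1+2\eta_j)\Delta(a_{j-1}),
\end{equation*}
where $a_{-1}=\hat\theta_0$. Since $\sum_j\eta_j\leq\eta/8$ and $e^{\eta/2}\leq1+\eta$, it follows that for every $j$,
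\begin{equation*}
\|\hat\theta_{\hat{k}}-\theta\|_2\leq e^{\eta/2}(\Delta_j^*+6\rho_j)\leq(1+\eta)\Delta_j^*+12\rho_j.
\end{equation*}

Given $1\leq k\leq K$, take the first $j$ with $k_j\geq k$. Then $\Delta_j^*\leq\|\hat\theta_k-\theta\|_2$, $k_j\leq2k$, and $j+2\leq C\Lambda_k$. At this level, \eqref{eq:kappak} gives $\kappa\leq Ck\log^2(bk)$, and $\Lambda\leq C\Lambda_k$. By Theorem \ref{thm:rerun},
\begin{equation*}
12\rho_j\leq C\sigma\,\alpha^{-5/4}\eta^{-3/2}(j+2)^{11/2}\,k^{1/4}\sqrt{\log(bk)}\,\Lambda_k^{3/2}\leq\sigma\psi_k.
\end{equation*}
The case $k=0$ is covered by $j=0$. \qed

\end{document}
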